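# Limits of Lifting in Multi-agent Systems with Nearly Identical Noisy Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting compresses a decentralised partially observable Markov decision problem (DecPOMDP) whose $N$ agents fall into few partitions of identical agents. This paper determines how many partitions are needed if the agents are only nearly identical. We consider independent agents with noisy actuators, whose sensor and actuator probabilities are polynomials in $d$ parameters, each varying within a tolerance $\delta$. One partitioning has to serve all transition and reward functions that depend on action counts. For a fixed horizon, fixed state, action, and observation sets, and a fixed utility loss below $1/(d+2)$, the worst-case number of partitions is $\Theta(\min\{N,1+(\delta^2N)^{d/4}\})$. At a constant tolerance, five parameters can therefore force almost every agent into a partition of its own. If the agents may instead be replaced by other independent agents, the worst-case number of types is of order $1+(\delta^2N)^{d/(d+3)}$ up to a factor $\log N$, which is sublinear for every $d$.

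## 1 INTRODUCTION

Planning for a team in a DecPOMDP becomes expensive quickly as the team grows. Motivated by swarms of medical nanodevices, Braun et al. [2022] divide the $N$ agents into $K\ll N$ partitions of indistinguishable agents and obtain models of size polynomial in $N$ for fixed $K$. Karabulut and Braun [2026] add a policy space of polynomial size by counting local policies. Both results require exact symmetry, whereas manufactured devices agree only up to a tolerance. Braun et al. leave the approximation of symmetries with bounded error as future work.

We show how far such an approximation can go at a fixed horizon and a small fixed error. Suppose that independent noisy agents differ in $d$ parameters by at most $\delta$, and that the partitions are formed before the transition and reward functions are known. A planner who can tell the agents apart can exploit their differences, for instance by relying on the more sensitive ones. The advantage matters as soon as it shifts an action count by more than its random fluctuation of order $\sqrt N$.

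For this setting, we prove three results:

- **(i)** Grouping agents can require $\Omega(\min\{N,(\delta^2N)^{d/4}\})$ partitions, already with binary actions and observations, horizon two, and threshold rewards.
- **(ii)** A matching upper bound holds for every swarm and every fixed horizon. All but a constant number of partitions need only one local policy.
- **(iii)** Replacing the swarm by a surrogate of independent agents changes the exponent from $d/4$ to $d/(d+3)$. This is tight up to a logarithmic factor.

Approximate lifting has been studied for factor graphs, where similar potentials are merged and the resulting error is bounded [Luttermann et al., 2025, 2026]. For games, Yardim and He [2024] and Cont and Hu [2025] bound the error of mean-field approximations to heterogeneous populations. The latter work is closest to ours, as it selects groups by minimising an upper bound that involves the $K$-means objective. We show that a small $K$-means cost is *necessary*. We know of no earlier tight bound on the number of partitions of a DecPOMDP.

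Our tools come from two other areas. Comparing count distributions through their moments is standard for anonymous games [Daskalakis et al., 2016, Diakonikolas et al., 2016]. The exponent in (iii) stems from the rate $K^{-1/2-3/(2d)}$ for approximating zonoids by zonotopes [Bourgain and Lindenstrauss, 1988, Bourgain et al., 1989, Matoušek, 1996, Siegel, 2023], and we adapt arguments from that literature.

Section 2 collects the notation and the cited results. Section 3 contains the model, the bounds, and a discussion. Section 4 lists what remains open.

## 2 BACKGROUND AND NOTATION

This section fixes the planning terminology and states the geometric results that we use.

### 2.1 DECPOMDPS AND COUNTED POLICIES

Let $S$, $A$, and $O$ be finite sets of states, actions, and observations, with $|A|\ge2$, and let $\tau$ be a horizon. Agents act at steps $0,\dots,\tau-1$ and receive a private observation at each step except the first. A *local policy* $p$ maps observation histories to actions. A *joint policy* is a tuple $\boldsymbol\pi=(p_1,\dots,p_N)$, and its *utility* is the expected total reward.

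A *partitioning* divides the agents into $K$ nonempty *partitions* $G$. A model has *counting symmetry* if permuting agents within partitions leaves its transition, reward, and sensor functions unchanged [Braun et al., 2022]. A *counted policy* specifies how many agents of each partition follow each local policy [Karabulut and Braun, 2026]. Its *groundings* are the joint policies with these counts. It is *peak-shaped* on $G$ if all agents of $G$ follow the same local policy.

### 2.2 GEOMETRIC RESULTS

Norms are Euclidean unless marked otherwise. The support function of a compact convex set $Z\subset\mathbb R^r$ is $h_Z(u)=\max_{z\in Z}\langle u,z\rangle$. The *cells* of a nonzero polynomial on $\mathbb R^d$ are the connected components of the complement of its zero set.

- **(F1)** Support functions add under Minkowski sums. A point $z$ is within distance $\rho\geq0$ of $Z$ if $\langle u,z\rangle\le h_Z(u)+\rho$ for all unit vectors $u$.
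- **(F2)** For finite nonempty sets $X_j\subset\mathbb R^r$, every point of $\sum_j\operatorname{conv}X_j$ is a sum of points $z_j\in\operatorname{conv}X_j$ with $z_j\in X_j$ for all but at most $r$ indices (Shapley–Folkman lemma [Starr, 1969]).
- **(F3)** For $N$ points in $\mathbb R^d$ and an integer $D\ge1$, some nonzero polynomial of degree at most $D$ has $O_d(N/D^d)$ of the points in each cell [Guth and Katz, 2015].
- **(F4)** A nonzero polynomial of degree at most $E$, where $E\ge1$, has $O_d(E^d)$ cells [Warren, 1968]. The zero set of a nonzero polynomial of degree at most $q$ meets $O_{d,q}(E^{d-1})$ of them [Solymosi and Tao, 2012, Thm. A.2].

## 3 NEARLY SYMMETRIC DECPOMDPS

We first translate planning into geometry and construct a hard swarm. We then analyse two ways of reaching a symmetric model: grouping the agents and replacing them.

### 3.1 SWARMS AND SIGNATURES

**Definition 1.** *A* design *of dimension $d\ge1$ assigns to each $\theta\in[0,1]^d$*

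- *a sensor $\omega_\theta(o\mid s)$, the probability of observing $o$ in state $s$, and*
- *an actuator $\alpha_\theta(a'\mid a)$, the probability of executing $a'$ after choosing $a$.*

*All these probabilities are polynomials in $\theta$, and $\alpha_\theta(a'\mid a)\ge\eta$ for a constant $\eta>0$.*

*A* swarm *$\Theta=(\theta_1,\dots,\theta_N)$ consists of $N$ agents whose sensors and actuators use independent randomness at each step. It has* tolerance *$\delta\in(0,1]$ if all $\theta_i$ lie in a cube $\theta_0+[0,\delta]^d\subseteq[0,1]^d$.*

*A* task *consists of a state prior $P_0$, a transition function $T(s'\mid s,H)$, and a reward function $R(s,H)\in[0,1]$, where $H$ is the histogram of the $N$ executed actions.*

A swarm and a task form a DecPOMDP after averaging $T$ and $R$ over the actuator noise. We write $U(\Theta,\boldsymbol\pi)$ for the utility and $U^*(\Theta)$ for its maximum. If the $\theta_i$ take $K$ values, this DecPOMDP has counting symmetry with $K$ partitions.

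Throughout, $\theta_i=\theta_0+\delta x_i$ with $x_i\in[0,1]^d$. Positive constants $c,C$ may change from line to line. They may depend on the design, on $\tau$, and on the permitted error $\epsilon$, but not on $N$, $\delta$, the swarm, or the task.

Fix a state sequence $\sigma\in S^\tau$ and let an agent with parameter $\theta$ follow $p$ on observations drawn from $\sigma$. Record its executed actions in a vector $Y\in\{0,1\}^k$, $k=(|A|-1)\tau$, with one indicator for each step and each action other than a fixed default action. Let $\Phi_p(\theta)\in\mathbb R^r$ list the means and covariances of $Y$ for all $\sigma$. Its entries are polynomials in $\theta$ of degree at most a constant $q$. The *signature* of a joint policy is

$$\Phi(\Theta,\boldsymbol\pi)=\sum_{i=1}^N\Phi_{p_i}(\theta_i).$$

The following lemma is a form of moment matching, which we prove for completeness.

**Lemma 1.** *For every $\epsilon>0$, there are $\kappa>0$ and $N_0$ with the following property. If $\Theta,\Theta'$ are swarms of the design with $N\ge N_0$ agents each and $\|\Phi(\Theta,\boldsymbol\pi)-\Phi(\Theta',\boldsymbol\pi')\|\le\kappa\sqrt N$, then $|U(\Theta,\boldsymbol\pi)-U(\Theta',\boldsymbol\pi')|\le\epsilon$ in every task.*

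*Proof.* For fixed $\sigma$, the sum $X_\sigma=\sum_iY_i$ has independent terms and encodes all $\tau$ histograms. The probability of seeing states $\sigma$ and histograms $H_0,\dots,H_{\tau-1}$ is

$$P_0(\sigma_0)\prod_{t<\tau-1}T(\sigma_{t+1}\mid\sigma_t,H_t)\cdot\Pr[X_\sigma=(H_0,\dots,H_{\tau-1})].$$

Hence $U=\sum_\sigma\mathbb E\,V_\sigma(X_\sigma)$ for functions $V_\sigma$ with values in $[0,\tau]$ that depend only on the task. It suffices to make the total variation distance between $X=X_\sigma$ and its counterpart $X'$ at most $\epsilon/(\tau|S|^\tau)$.

Each $Y_i$ takes the value $0$ and each standard basis vector with probability at least $\eta^\tau$. With $\tilde Y_i$ an independent copy and $\xi\in[-\pi,\pi]^k$, this gives

$$|\mathbb E e^{\mathrm i\langle\xi,Y_i\rangle}|^2=\mathbb E\cos\langle\xi,Y_i-\tilde Y_i\rangle\le1-\eta^{2\tau}\sum_j(1-\cos\xi_j)\le e^{-c\|\xi\|^2}.$$

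So the characteristic functions $\chi,\chi'$ of $X,X'$ have modulus at most $e^{-cN\|\xi\|^2}$.

Let $\kappa\le1\le B$. For $\|\xi\|\le B/\sqrt N$ and large $N$, expanding each factor gives

$$\log\chi(\xi)=\mathrm i\langle\xi,\mathbb EX\rangle-\tfrac12\xi^\top\operatorname{Cov}(X)\xi+O(B^3/\sqrt N),$$

and likewise for $\chi'$. Thus $|\chi-\chi'|\le C(B\kappa+B^3/\sqrt N)$ in this range. By Fourier inversion, the point probabilities of $X$ and $X'$ differ by at most $CN^{-k/2}\zeta$, where

$$\zeta=B^{k+1}\kappa+\frac{B^{k+3}}{\sqrt N}+\int_{\|y\|>B}e^{-c\|y\|^2}dy.$$

For $\ell\ge2$, Chebyshev's inequality places each of $X,X'$ within distance $\ell\sqrt N$ of $\mathbb EX$ with probability at least $1-C/\ell^2$. This ball has at most $C\ell^kN^{k/2}$ lattice points. The total variation distance is therefore at most $C/\ell^2+C\ell^k\zeta$. Choosing $\ell$, $B$, $\kappa$, and $N_0$ in this order makes it as small as required. $\square$

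For a unit vector $u\in\mathbb R^r$, put

$$f_{u,p}(x)=\langle u,\Phi_p(\theta_0+\delta x)\rangle,\qquad f_u=\max_pf_{u,p}.$$

These functions are $C\delta$-Lipschitz on $[0,1]^d$. All signatures of $\Theta$ lie in $Z(\Theta)=\sum_i\operatorname{conv}\{\Phi_p(\theta_i)\}_p$, and

$$h_{Z(\Theta)}(u)=\sum_if_u(x_i).\tag{1}$$

We say that $u$ *cuts* a partition $G$ if no single $p$ attains $f_u(x_i)$ for all $i\in G$. Following an idea of Matoušek [1996], we use partitions that are both small and rarely cut.

**Lemma 2.** *For every swarm and integer $D\ge1$, there is a partitioning into at most $CD^d$ partitions such that*

- *(a) each partition with more than one agent has at most $CN/D^d$ agents, whose points $x_i$ have diameter at most $\sqrt d/D$, and*
- *(b) each $u$ cuts at most $CD^{d-1}$ partitions.*

*Proof.* If $u$ cuts $G$, some difference $f_{u,p}-f_{u,p'}$ takes both a positive and a negative value on the points of $G$. Otherwise the functions would be pairwise comparable there, and one would be the largest. There are constantly many pairs $p,p'$. So for (b), it suffices to show that each polynomial $g$ of degree at most $q$ takes both signs on at most $CD^{d-1}$ partitions.

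Assume first that the $dN$ coordinates of the points are algebraically independent over $\mathbb Q$. Multiply the polynomial from (F3) by $\prod_{j=1}^d\prod_{l=0}^D(x^{(j)}-l/D)$, where $x^{(j)}$ is the $j$th coordinate. The product $P$ has degree at most $E=(2d+1)D$.

Fewer than $\binom{E+d}{d}$ of the points are zeros of $P$. Indeed, evaluating all monomials of degree at most $E$ at that many points gives a square matrix whose determinant is a nonzero integer polynomial in the coordinates.

Make each of these zeros a singleton and group the other points by the cells of $P$. Then (F4) bounds the number of partitions. Property (a) holds because each occupied cell lies in a cell of (F3) and in a grid cube of side $1/D$. If $g$ takes both signs in a cell, it vanishes in that cell, so (F4) also gives the bound on sign changes.

For arbitrary points, take algebraically independent configurations in the cube that converge to them. One partitioning of the indices occurs infinitely often. It satisfies (a) in the limit. It also satisfies the bound for each $g$, because strict signs persist under small perturbations. $\square$

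### 3.2 A HARD SWARM

Both lower bounds use the same example.

**Definition 2.** *The* grid swarm *has $S=\{\bot,0,\dots,d+1\}$, $A=O=\{0,1\}$, and $\tau=2$. Each actuator flips the chosen action with probability $1/4$. The sensors satisfy $\omega_\theta(1\mid\bot)=1/2$ and*

$$\omega_\theta(1\mid0)=\tfrac14,\qquad\omega_\theta(1\mid j)=\tfrac14+\tfrac12\theta^{(j)}\ \ (1\le j\le d),\qquad\omega_\theta(1\mid d+1)=\tfrac34.$$

*With $n=\lceil N^{1/d}\rceil$, the parameters are $\theta_i=\delta x_i$ for any $N$ distinct points $x_i\in\{1/n,2/n,\dots,1\}^d$.*

Our tasks start in $\bot$ with reward $0$ and move to a uniformly random state $s\in\{0,\dots,d+1\}$. We identify the histogram at the second step with the number $H$ of agents executing $1$. The *profile* of a possibly random joint policy is the vector $z\in\mathbb R^{d+2}$ with $z_s=\mathbb E[H\mid s]$.

For a fixed joint policy of independent agents, $\operatorname{Var}(H\mid s)\le N/4$. For a uniformly random grounding of a counted policy, $\operatorname{Var}(H\mid s)\le5N$. To see this, split the mean of $H$ given the grounding into four terms, one for each map from observations to actions. Each term adds up independent samples without replacement, one per partition, of numbers in $[0,1]$. It thus has variance at most $N/4$. The sum of the four terms has variance at most $4N$, and the law of total variance gives the bound.

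**Lemma 3.** *For $0<\epsilon<1/(d+2)$, there is a constant $L$ with the following property. Let two teams have possibly random joint policies with profiles $z,z'$ and with $\operatorname{Var}(H\mid s)\le5N$ for all $s$. Suppose that $v\ne0$ and $\langle v,z-z'\rangle\ge2L\sqrt N\|v\|_1$. Then the first team gains more than $\epsilon$ over the second under the threshold reward*

$$R(s,H)=\mathbf 1\big[v_s(H-z_s)\ge-L\sqrt N|v_s|\big],$$

*which does not depend on $z'$.*

*Proof.* By Chebyshev's inequality, the first team has utility at least $1-5/L^2$. Some state $s$ satisfies $v_s\ne0$ and $v_s(z_s-z'_s)\ge2L\sqrt N|v_s|$. In this state, the second team is rewarded only if $|H-z'_s|\ge L\sqrt N$. Its utility is thus at most $1-1/(d+2)+5/L^2$. Choose $L$ with $1/(d+2)-10/L^2>\epsilon$. $\square$

For a unit vector $w\in\mathbb R^d$ and $b\in\mathbb R$, we use the direction

$$v(w,b)=\Big(\delta b-\sum_jw_j,\ w_1,\dots,w_d,\ -\delta b\Big).$$

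Its entries sum to zero, and $\|v\|_1\le2\sqrt d(1+|b|)$. If agent $i$ of the grid swarm copies its observation, it contributes $\frac\delta4(\langle w,x_i\rangle-b)$ to $\langle v,z\rangle$. Negating the observation reverses the sign, and a constant action contributes $0$. The maximum over all profiles is therefore

$$\max_z\langle v(w,b),z\rangle=\frac\delta4\sum_i|\langle w,x_i\rangle-b|.\tag{2}$$

### 3.3 PARTITIONING THE AGENT SET

A planner who treats the agents of a partition as indistinguishable chooses counts, but does not choose which agent receives which policy.

**Definition 3.** *A partitioning of $\Theta$ is* $\epsilon$-sufficient *if, for every task, the groundings of some counted policy have average utility at least $U^*(\Theta)-\epsilon$.*

The definition does not prescribe how the counted policy is found. A lower bound thus covers every choice of representatives and every solver for counted policies.

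**Theorem 1.** *Let $0<\epsilon<1/(d+2)$. For all $N$ and $\delta$, every $\epsilon$-sufficient partitioning of the grid swarm satisfies*

$$K\ge c\min\{N,(\delta^2N)^{d/4}\}\qquad\text{and}\qquad K\ge N-CN^{1/2+2/d}/\delta.$$

*Proof.* Let $\bar x_G$ be the mean of the points in $G$. Under a uniformly random grounding, each agent of $G$ has the same distribution over local policies. So $G$ contributes at most $\frac\delta4|G|\,|\langle w,\bar x_G\rangle-b|$ to $\langle v(w,b),z'\rangle$, whatever the counted policy is.

Apply Lemma 3 with a profile $z$ that attains Eq. (2). Sufficiency then implies, for all $w$ and $b$,

$$\sum_i|\langle w,x_i\rangle-b|-\sum_G|G|\,|\langle w,\bar x_G\rangle-b|\le C(1+|b|)\frac{\sqrt N}{\delta}.$$

Integrate over $b\in[0,1]$ and sum over the $d$ standard basis vectors $w$. Since $\int_0^1|y-b|\,db=y^2-y+\frac12$ for $y\in[0,1]$, the left side becomes the $K$-means cost:

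$$W:=\sum_G\sum_{i\in G}\|x_i-\bar x_G\|^2\le C\sqrt N/\delta.\tag{3}$$

A ball of radius $\rho$ contains at most $(2n\rho+1)^d$ grid points, and $n\le2N^{1/d}$. For $j\ge2$, the $j$th nearest point of $G$ to $\bar x_G$ is thus at distance at least $(j^{1/d}-1)/(2n)\ge c(j/N)^{1/d}$. Summing the squares gives

$$W\ge cN^{-2/d}\sum_G(|G|-1)^{1+2/d}.$$

The last sum is at least $N-K$, which with Eq. (3) proves the second bound. By convexity, it is also at least $(N-K)^{1+2/d}K^{-2/d}$. So either $K>N/2$, or $W\ge cNK^{-2/d}$. In the latter case, Eq. (3) yields $K\ge c(\delta\sqrt N)^{d/2}$. $\square$

The first bound is attained by averaging within suitable partitions. Let $\bar\Theta$ arise from $\Theta$ by replacing each parameter with the mean $\bar\theta_G$ of its partition. This swarm has exact counting symmetry, so all groundings of a counted policy $\lambda$ have the same signature $\Phi(\bar\Theta,\lambda)$ and the same utility $U(\bar\Theta,\lambda)$. Call $\lambda$ *nearly peak-shaped* if it is peak-shaped on all but at most $r$ partitions.

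**Theorem 2.** *Fix a design, a horizon, and $\epsilon>0$. Every swarm with tolerance $\delta$ has an $\epsilon$-sufficient partitioning with*

$$K\le\min\{N,\ C(1+(\delta^2N)^{d/4})\}.$$

*Moreover, in every task, each grounding of a best nearly peak-shaped policy for $\bar\Theta$ has utility at least $U^*(\Theta)-\epsilon$ in $\Theta$.*

*Proof.* Take $\kappa$ from Lemma 1 for error $\epsilon/2$. If $N$ is below a constant, use singletons. Otherwise apply Lemma 2 with $D=\lceil C_1(\delta^2N)^{1/4}\rceil$ for a large constant $C_1$. This gives the stated $K$ and

$$\delta N/D^2\le\sqrt N/C_1^2.\tag{4}$$

In a Taylor expansion around $\bar\theta_G$, the linear terms cancel over $G$. Hence, for every $p$,

$$\Big\|\sum_{i\in G}\Phi_p(\theta_i)-|G|\Phi_p(\bar\theta_G)\Big\|\le C|G|\delta^2/D^2.\tag{5}$$

First, we turn joint policies into counted policies. Fix a unit vector $u$. In each partition, select one $p$ that attains $f_u$ at all of its points if possible, and at one of its points otherwise. Uncut partitions lose nothing against Eq. (1). By Lemma 2, the cut partitions lose at most

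$$CD^{d-1}\cdot\frac N{D^d}\cdot\frac\delta D=C\delta N/D^2$$

in total. With Eq. (5), we get $h_{Z(\Theta)}(u)\le h_{Z(\bar\Theta)}(u)+C\delta N/D^2$. By (F1), each signature $\Phi(\Theta,\boldsymbol\pi)$ is within $C\delta N/D^2$ of a point of

$$Z(\bar\Theta)=\sum_G\operatorname{conv}\{|G|\Phi_p(\bar\theta_G)\}_p.$$

By (F2), this point has a representation that uses a single local policy in all but $r$ partitions. Rounding the counts in those partitions to integers moves it by at most $C$. We obtain a nearly peak-shaped $\lambda_{\boldsymbol\pi}$ with

$$\|\Phi(\Theta,\boldsymbol\pi)-\Phi(\bar\Theta,\lambda_{\boldsymbol\pi})\|\le C\delta N/D^2+C.\tag{6}$$

Conversely, let $\boldsymbol\pi$ be any grounding of any nearly peak-shaped $\lambda$. Equation (5) applies to the peak-shaped partitions. Each of the at most $r$ others causes a deviation of at most $C(N/D^d)(\delta/D)$. As $d\ge1$,

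$$\|\Phi(\Theta,\boldsymbol\pi)-\Phi(\bar\Theta,\lambda)\|\le C\delta N/D^2.\tag{7}$$

By Eq. (4), the bounds in Eqs. (6) and (7) are at most $\kappa\sqrt N$ once $C_1$ and $N$ are large. Now let $\boldsymbol\pi^*$ be optimal for $\Theta$, let $\lambda$ be a best nearly peak-shaped policy for $\bar\Theta$, and let $\boldsymbol\pi$ be a grounding of $\lambda$. Lemma 1 gives

$$U(\Theta,\boldsymbol\pi)\ge U(\bar\Theta,\lambda)-\tfrac\epsilon2\ge U(\bar\Theta,\lambda_{\boldsymbol\pi^*})-\tfrac\epsilon2\ge U^*(\Theta)-\epsilon.\qquad\square$$

**Corollary 2.1.** *Fix $0<\epsilon<1/(d+2)$. In the worst case, $\epsilon$-sufficient partitionings of bounded size exist if and only if $\delta=O(N^{-1/2})$. For constant $\delta$, the worst-case number of partitions is $\Theta(N^{d/4})$ if $d\le4$ and $N-o(N)$ if $d\ge5$.*

### 3.4 REPLACING THE AGENT SET

In the proof of Theorem 1, averaging causes errors of the same sign in all partitions. A symmetric model does not have to arise from grouping, however, and a different construction lets the errors cancel.

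**Definition 4.** *An* $\epsilon$-surrogate *of $\Theta$ with $K$* types *is a team of $N$ independent agents over the same $S$ and $A$, with $K$ distinct pairs of sensor and actuator, whose maximum utility is within $\epsilon$ of $U^*(\Theta)$ in every task.*

The types need not belong to the design and may use other observation sets. The lower bound rests on a grid version of the estimate of Bourgain et al. [1989]. We prove it with a Radon-type representation as used by Ongie et al. [2020].

**Lemma 4.** *Let $x_1,\dots,x_N$ be the points of Def. 2, let $J\ge1$, and let $(y_l,t_l)\in\mathbb R^d\times\mathbb R$ for $l=1,\dots,J$. Suppose that $\Delta>0$ and that*

$$F(w,b)=\sum_i|\langle w,x_i\rangle-b|-\sum_l|\langle w,y_l\rangle-t_lb|$$

*satisfies $|F(w,b)|\le\Delta(1+|b|)$ for all unit $w$ and real $b$. Then $J\ge c\min\{N,(N/\Delta)^{2d/(d+3)}\}$.*

*Proof.* Put $M=\lceil36J^{1/d}\rceil$. If $M>n$, then $J\ge cN$. So assume $M\le n$.

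We first build a test function. Fix a smooth $\rho\ge0$, supported in $[-1,1]^d$, whose integer translates sum to $1$. The functions $\rho(Mx-m)$ with $m\in\{-1,\dots,M+1\}^d$ sum to $1$ on the unit cube. Discard those that are nonzero at some $y_l/t_l$ with $t_l\ne0$, and let $\varphi$ be the sum of the others. At most $3^dJ$ functions are discarded, and each is nonzero on at most $(3n/M)^d$ grid points. Hence

$$\sum_i\varphi(x_i)\ge N-J(9n/M)^d\ge N/2,\qquad\varphi(y_l/t_l)=0\ \text{ if }t_l\ne0.\tag{8}$$

The function $\varphi$ is supported in $[-2,3]^d$, and its derivatives of order $j$ are $O(M^j)$.

Next, we represent $\varphi$ through absolute values. Fourier inversion in polar coordinates gives $\varphi(x)=\int g_w(\langle w,x\rangle)\,dw$, where $w$ ranges over the unit sphere (counting measure if $d=1$) and

$$g_w(b)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\nu|^{d-1}\hat\varphi(\nu w)e^{\mathrm i\nu b}\,d\nu.$$

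The function $g_w$ is smooth and vanishes at infinity. The Fourier transform of $g_w''$ is a constant multiple of $\psi_w(\nu)=|\nu|^{d+1}\hat\varphi(\nu w)$. This function is twice continuously differentiable, and it decays rapidly together with these derivatives. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\int(1+|b|)|g_w''(b)|\,db\le C\|(1+b^2)g_w''\|_{L^2}\le C(\|\psi_w\|_{L^2}+\|\psi_w''\|_{L^2}).\tag{9}$$

Since $\psi_w(0)=\psi_w'(0)=0$, we have $\int g_w''(b)\,db=\int b\,g_w''(b)\,db=0$. So the function $a\mapsto\frac12\int|a-b|g_w''(b)\,db$ vanishes at infinity. Its second derivative is $g_w''$, and it therefore equals $g_w$. Consequently,

$$\iint|\langle w,y\rangle-tb|\,g_w''(b)\,db\,dw=\begin{cases}2|t|\varphi(y/t)&t\ne0,\\0&t=0.\end{cases}$$

With Eq. (8), this yields

$$N\le\iint F(w,b)g_w''(b)\,db\,dw\le\Delta\iint(1+|b|)|g_w''(b)|\,db\,dw.\tag{10}$$

It remains to bound the last integral. The product rule gives

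$$|\psi_w(\nu)|+|\psi_w''(\nu)|\le C|\nu|^{d-1}(1+\nu^2)\sum_{|\beta|\le2}|\widehat{x^\beta\varphi}(\nu w)|,$$

where $\beta$ is a multi-index. Apply Eq. (9), use Cauchy–Schwarz in $w$, and return to Cartesian coordinates. The square of the last integral in Eq. (10) is then at most

$$C\sum_{|\beta|\le2}\int(1+\|\xi\|^2)^{\frac{d+3}2}|\widehat{x^\beta\varphi}(\xi)|^2d\xi\le C\sum_{|\beta|\le2}\|x^\beta\varphi\|_{L^2}\|x^\beta\varphi\|_{H^{d+3}}\le CM^{d+3}.$$

Here, $H^{d+3}$ is the $L^2$ Sobolev space of order $d+3$. Thus $N\le C\Delta M^{(d+3)/2}$, and $M\le37J^{1/d}$ completes the proof. $\square$

**Theorem 3.** *Let $0<\epsilon<1/(d+2)$. Every $\epsilon$-surrogate of the grid swarm whose agents have at most $\bar o$ observations has $K\ge c\,(\delta^2N)^{d/(d+3)}/\bar o$ types.*

*Proof.* Let $v=v(w,b)$ and consider a type with sensor $\omega'$ and actuator $\alpha'$. The numbers $\langle v,\omega'(o\mid\cdot)\rangle$ sum to zero over $o$, because the entries of $v$ do. Choosing the best action for each observation, an agent of this type contributes

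$$\tfrac12|\alpha'(1\mid1)-\alpha'(1\mid0)|\sum_o|\langle v,\omega'(o\mid\cdot)\rangle|$$

to $\langle v,z'\rangle$. As $v$ is linear in $(w,b)$, the maximum of $\langle v,z'\rangle$ over the surrogate's profiles has the form $\frac\delta4\sum_{l=1}^J|\langle w,y_l\rangle-t_lb|$ with $J=\bar oK$.

By Eq. (2), the maxima of the two teams differ by $\frac\delta4F(w,b)$. Apply Lemma 3 with $z$ a maximising profile of whichever team has the larger maximum. Since the maximum utilities agree up to $\epsilon$, we get $|F(w,b)|\le C(1+|b|)\sqrt N/\delta$. Lemma 4 with $\Delta=C\sqrt N/\delta$ proves the claim, as $(\delta^2N)^{d/(d+3)}\le N$. $\square$

The upper bound combines Lemma 2 with the cellwise sampling of Bourgain and Lindenstrauss [1988].

**Theorem 4.** *Fix a design, a horizon, and $\epsilon>0$. Every swarm $\Theta$ with tolerance $\delta$ has an $\epsilon$-surrogate $\Theta'$ that consists of copies of*

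$$K\le C\big(1+(\delta^2N\log N)^{d/(d+3)}\big)$$

*of its own agents. Every joint policy of either swarm has a counterpart in the other whose utility is within $\epsilon$ in all tasks simultaneously.*

*Proof.* If $N$ is below a constant, take $\Theta'=\Theta$. Otherwise apply Lemma 2 with $D=\lceil C_1(\delta^2N\log N)^{1/(d+3)}\rceil$ for a large constant $C_1$. We treat the partitions independently.

For a partition $G$, consider the polytope of weights $\mu\in\mathbb R_{\ge0}^G$ such that

$$\sum_{i\in G}\mu_ig(x_i)=\sum_{i\in G}g(x_i)\quad\text{for all polynomials $g$ of degree at most $q$.}\tag{11}$$

It is bounded, it contains the all-ones vector, and its vertices have at most $Q=\binom{q+d}d$ nonzero entries. So we can draw a random vertex $\mu$ with $\mathbb E\mu_i=1$ for all $i$.

The fractional parts of $\mu$ have an integer sum. They hence form a convex combination of 0/1 vectors with that sum and no larger support. We can therefore round $\mu$ randomly to nonnegative integers $m_i$ with

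$$\sum_{i\in G}m_i=|G|,\qquad|m_i-\mu_i|\le1,\qquad\mathbb Em_i=1,$$

and $m_i=0$ whenever $\mu_i=0$. Let $\Theta'$ contain $m_i$ copies of agent $i$. It has $N$ agents and at most $CQD^d$ types.

By Eq. (1), $h_{Z(\Theta')}(u)-h_{Z(\Theta)}(u)$ is the sum of the independent centred variables

$$e_G(u)=\sum_{i\in G}(m_i-1)f_u(x_i).$$

The coefficients sum to zero, and $f_u$ varies by at most $C\delta/D$ on $G$. If $u$ cuts $G$, this gives $|e_G(u)|\le C\delta N/D^{d+1}$. Otherwise $f_u$ agrees with a polynomial on the points of $G$. Equation (11) then gives $e_G(u)=\sum_{i\in G}(m_i-\mu_i)f_u(x_i)$, so $|e_G(u)|\le CQ\delta/D$. By Lemma 2, the squares of these bounds sum to at most

$$V=C\delta^2\big(N^2D^{-d-3}+D^{d-2}\big).$$

The unit sphere has a $(1/N)$-net of size at most $(3N)^r$, and $\sum_Ge_G(u)$ is $CN$-Lipschitz in $u$. Hoeffding's inequality and a union bound show that some outcome satisfies

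$$\max_{\|u\|=1}|h_{Z(\Theta')}(u)-h_{Z(\Theta)}(u)|\le C\sqrt{V\log N}+C.$$

Our choice of $D$ gives $V\log N\le CN/C_1^{d+3}+o(N)$, uniformly in $\delta\le1$. For large $C_1$ and $N$, the right side above is thus at most $\kappa\sqrt N/2$, with $\kappa$ from Lemma 1.

By (F1), each signature of one swarm is within $\kappa\sqrt N/2$ of the set $Z$ of the other. By (F2), every point of that set is within $C$ of a signature. For large $N$, Lemma 1 now provides the counterparts. In particular, the maximum utilities differ by at most $\epsilon$ in every task. $\square$

### 3.5 DISCUSSION

This part relates the bounds to the size of lifted models and delimits their scope.

**Model Size** The counting and isomorphic encodings of Braun et al. [2022] have one action argument per partition, so their tables have at least $2^K$ rows. For the grid swarm with $d=1$ and any constant tolerance, Theorem 1 forces $2^{\Omega(N^{1/4})}$ rows. Their polynomial size bound therefore does not extend to approximate symmetry at a constant tolerance. By Theorem 2, the bound for counting models does extend to tolerances of order $N^{-1/2}$.

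**Grouping versus Replacing** For $d=1$, both exponents equal $1/4$. For $d\ge2$ and constant tolerance, surrogates are polynomially smaller. At $d=5$, grouping can require $N-o(N)$ partitions, whereas $O((N\log N)^{5/8})$ types always suffice. The price is that translating a surrogate policy back uses the individual parameters of the real agents.

**Identifying Symmetries** The lower bounds require the lifted agent set to be fixed before the task. This covers any method that groups agents by comparing their sensors and actuators. In the hard tasks, transitions and rewards are symmetric in all $N$ agents, so the sensors are the only source of asymmetry. For a single known task, one could group the agents by their local policies in an optimal solution, but that presupposes the solution. The bounds also make no statement about planners that avoid partitions, or about surrogates with dependent agents.

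## 4 CONCLUSION & FUTURE WORK

For independent noisy agents, a fixed horizon, and a small fixed error, the quantity $\delta^2N$ governs how well one lifted agent set can serve all count-based tasks. Grouping has the exact worst-case exponent $d/4$, up to the trivial limit of $N$ partitions. Surrogates have the exponent $d/(d+3)$, up to a logarithmic factor.

We have not closed the logarithmic gap between Theorems 3 and 4. The upper bounds use actuator noise, and it is open whether the same exponents hold without it. We have also not optimised the dependence of the constants on the horizon and the error, or analysed the time needed to construct the partitions.
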